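\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\exn}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\pin}{\pi^{\langle n\rangle}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rema}{Remark}

\begin{document}

\title{On worst-case convergence rates for stochastic neural networks with bounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider networks of non-linear Poisson neurons with memory span $\Theta$ and non-decreasing activation functions that are bounded and bounded away from zero. Borovkov, Decrouez and Gilson proved that such networks are exponentially ergodic. We find out how slow the convergence can be. For constant synaptic weights of arbitrary signs and no refractory period, the largest mixing time compatible with given activation functions is of exact order $\Theta(1+\Theta I)^{-1/2}e^{\Theta I}$. Here $I$ is the Chernoff information per unit time between the Poisson processes with the lowest and the highest firing rates, and the implied constants depend only on a bound for the ratios of these rates. With refractory periods or Hebbian learning we obtain explicit upper bounds. For learning networks without refractory periods, the bound has the optimal exponent as $\Theta\to\infty$. We also study the error in the stationary distribution caused by allowing each neuron at most $n$ spikes per memory window. The known bound $n^{-n/2}e^{O(n)}$ is improved to one of order $(\Theta b)^n/n!$, where $b$ is the highest firing rate. For constant weights, non-constant activation functions and no refractory period, this is the exact worst-case order in $n$. In the same setting, with $N$ neurons sharing one activation function, the threshold needed for a given accuracy has worst-case order $N/\ln N$.
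\end{abstract}

{\small\textit{Keywords:} Neural networks, non-linear Hawkes process, ergodicity, mixing time, Chernoff information, coupling, truncation.}

\section{Introduction}

A spike changes the membrane potentials of the neurons receiving it for a short time only. Nevertheless, a network can retain a trace of its past for much longer, because spikes trigger further spikes. In a stochastic model, noise eventually erases that trace, and the time this takes is the mixing time of the model. It limits how long the network can store information. It also governs the sensitivity of the stationary distribution to changes in the dynamics.

We will work with the models of Borovkov, Decrouez and Gilson~\cite{BDG}. There, neuron $i$ fires at a rate determined by the spikes of the last $\Theta$ time units, and outside refractory periods that rate lies between positive constants $a_i$ and $b_i$. The synaptic weights are either constant (Model~I) or subject to Hebbian learning (Model~II). Theorem~1 of~\cite{BDG} states that both models are uniformly exponentially ergodic. For Model~I, stability also follows from the work of Br\'emaud and Massouli\'e~\cite{BM}. The argument in~\cite{BDG} waits for a whole memory window without spikes. For Model~I it yields a mixing time of order at most $\Theta\exp\{\Theta(\sum b_i+\sum\rho_j)\}$, where $\rho_j$ are the rates of the external sources. For Model~II no explicit rate is given.

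Convergence rates for Hawkes processes under subcriticality conditions can be found in~\cite{BNT}, and the renewal structure created by silent windows is studied in~\cite{CGMT}. For discrete time chains with long memory, there are step-by-step couplings~\cite{BFG} and block couplings controlled by Hellinger or entropy estimates~\cite{JOP,GT}. In the opposite direction, exponentially long metastable periods were established for a mean-field neuron model in~\cite{LM}. Binary chains that compare a sliding window count with a threshold were analysed in~\cite{Pin}, and the slow escape of the majority chain is used in~\cite{Sko}. Our extremal network is a point process relative of these chains. As far as we know, neither the order nor the exponent of the largest possible mixing time of the networks from~\cite{BDG} has been determined before.

Section~\ref{secMod} describes the models. In Section~\ref{secErg} we show that, for Model~I without refractory periods, the largest mixing time is of order
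\[
\Theta(1+\Theta I)^{-1/2}e^{\Theta I},\qquad
I=\max_{0\le s\le1}\sum_i\bigl[(1-s)a_i+sb_i-a_i^{1-s}b_i^s\bigr],
\]
with constants depending on $\max_i b_i/a_i$ only. In particular, external sources play no role. The upper bound needs no restriction on the signs or sizes of the weights and no smoothness of the kernels. We also give upper bounds for networks with refractory periods and learning. Several of our tools come from hypothesis testing: Chernoff's tilting~\cite{Che} with the refinement of Bahadur and Ranga Rao~\cite{BR}, Blackwell's comparison of experiments~\cite{Bla}, and Wald's sequential test~\cite{Wal}. We use the comparison to reduce the coupling of two networks to that of two Poisson processes. The sequential test lets us abandon unpromising coupling attempts early, which produces the correct polynomial factor.

Section~\ref{secTr} concerns the truncated networks of~\cite{BDG}, in which a neuron may have at most $n$ spikes in its memory window. Theorem~3 of~\cite{BDG} bounds the resulting error in the stationary distribution of Model~I by $n^{-n/2}e^{O(n)}$. We obtain a bound of the form $n^{-n}e^{O(n)}$ for both models. For Model~I with non-constant activation functions and no refractory periods, we show that it is optimal in $n$ up to a constant factor, and we find how fast $n$ has to grow with the size of a homogeneous network.

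\section{The models and their Markov description}
\label{secMod}

The network has $N$ neurons, labelled $1,\ldots,N$, and $M\ge0$ external sources, labelled $N+1,\ldots,N+M$. Both will be called units. The sources emit independent Poisson streams of spikes with rates $\rho_j>0$. If $T_{j,m}$ are the firing times of unit $j$, the synaptic influx of neuron $i$ is
\[
J_i(t):=v_i+\sum_{j\le N+M}W_{ij}(t)\sum_m\epsilon_{ij}(t-T_{j,m}).
\]
Here $v_i$ and the weights $W_{ij}(t)$ are real, and the kernels $\epsilon_{ij}\ge0$ are measurable and vanish outside $[0,\Theta)$. The firing rate of neuron $i$ is
\begin{equation}\label{rate}
\varsigma_i(J_i(t))\,r(A_i(t)),
\end{equation}
where $A_i(t)$ is the time since its last spike. The activation functions $\varsigma_i$ are continuous and non-decreasing, with
\[
0<a_i:=\inf\varsigma_i\le b_i:=\sup\varsigma_i<\infty .
\]
The refractory factor $r$ is measurable and takes values in $[0,1]$. We fix $\delta\in[0,\Theta]$ such that $r(x)=1$ for $x>\delta$. Thus $\delta=0$ means that there is no refractory period.

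\smallskip
In {\bf Model I}, the weights do not depend on time.

\smallskip
In {\bf Model II}, the weight $W_{ij}$ is determined by a level that takes finitely many values. The level is updated when one of the units $i,j$ fires. The new level is a function of the old one, of which unit fired, and of the lag between the latest spikes of $i$ and $j$ (for $i=j$ the lag is zero). Lags of length $\Theta$ or more cause no change. We need just one further property:
\begin{itemize}
\item[(R)] there is a $u\in(0,\Theta)$ such that, for all lags shorter than $u$, the new level does not depend on the old one.
\end{itemize}
Every learning rule of~\cite{BDG} has this property. Indeed, take for $u$ the smallest modulus of the non-zero thresholds defining the rule. A shorter lag then sends the level to its top or bottom value, according to the order of the two spikes.

\smallskip
The state $Z(t)$ consists of the ages of the spikes fired by each unit in $(t-\Theta,t]$ and, in Model~II, of the current levels. The rate~\eqref{rate} is a function $R_i(Z(t))$ of the state, and $Z$ is a strong Markov process. We write $\cP_t$ for its transition function and $\nu_i(t)$ for the number of spikes of neuron $i$ in $(t-\Theta,t]$.

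We will often use the standard construction of $Z$ from independent unit rate Poisson fields $\Pi_1,\ldots,\Pi_N$ on $\R\times(0,\infty)$, as in~\cite{BM}. Neuron $i$ fires at time $t$ if $\Pi_i$ has a point $(t,y)$ of height $y\le R_i(Z(t-))$, where $Z(t-)$ is the state computed from the spikes preceding $t$. Points of $\Pi_i$ of height at most $b_i$ will be called proposals. Call a Model~I network \emph{monotone} if $\delta=0$ and all its weights are non-negative. For two copies of such a network driven by the same noise, inclusion between the sets of spikes is preserved in time, as one sees by induction over the proposals.

Let $\|\mu-\mu'\|:=\sup_F|\mu(F)-\mu'(F)|$ and
\[
d(t):=\sup_{z,z'}\|\cP_t(z,\cdot)-\cP_t(z',\cdot)\|,\qquad
\tmix:=\inf\{t:\,d(t)\le1/2\}.
\]
The function $d$ is non-increasing and submultiplicative, and $\|\mu\cP_t-\mu'\cP_t\|\le d(t)\|\mu-\mu'\|$. If $d(t)<1$ for some $t$, then there is a unique stationary distribution $\pi$, and
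\[
d(t)/2\le\sup_z\|\cP_t(z,\cdot)-\pi\|\le d(t),\qquad t\ge0.
\]
A spike fired at time $0$ stays visible until time $\Theta$, so that always $\tmix\ge\Theta$.

Finally, put
\[
h_i:=\ln(b_i/a_i),\qquad H:=\max\{1,h_1,\ldots,h_N\},\qquad B:=\sum_{i\le N}b_i,
\]
\[
k_s(x,y):=(1-s)x+sy-x^{1-s}y^s,\qquad I:=\max_{0\le s\le1}\sum_{i\le N}k_s(a_i,b_i).
\]
Clearly $0\le I\le B$. The letters $c$ and $C$ denote positive constants that depend on $H$ only and may change from line to line.

\section{The rate of convergence to stationarity}
\label{secErg}

The relevant time scale turns out to be
\[
T_\delta:=\frac{\Theta}{\sqrt{1+\Theta I}}\,\exp\{(\Theta-\delta)I+\delta B\}\ \ge\ \Theta .
\]

\begin{thm}\label{Thm1}
{\rm(i)} For every Model~I network,
\[
d(t)\le\exp\{-c(t-\Theta)/T_\delta\},\qquad t\ge0.
\]
{\rm(ii)} There is a $K_0$ depending on $H$ only such that, for any activation functions with $\Theta I\ge K_0$, some monotone network with these activation functions and no external sources satisfies
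\[
d(t)\ge\tfrac34\exp\{-Ct/T_0\},\qquad t\ge0.
\]
{\rm(iii)} For any $N$, $\Theta$ and $\varsigma_1,\ldots,\varsigma_N$,
\[
c\,\frac{\Theta e^{\Theta I}}{\sqrt{1+\Theta I}}\le\sup\tmix\le C\,\frac{\Theta e^{\Theta I}}{\sqrt{1+\Theta I}},
\]
where the supremum is over all Model~I networks with these data and $\delta=0$.
\end{thm}

In Model~II the levels have to be forgotten as well. This costs the factor
\[
p_u:=\prod_{i\le N}a_iue^{-b_iu}\prod_{j>N}(1-e^{-\rho_ju}),
\]
which does not depend on $\Theta$.

\begin{thm}\label{Thm2}
For every Model~II network, $d(t)\le(1-p)^{\lfloor t/(\Theta+u)\rfloor}$ for $t\ge0$, where
\[
p:=p_u\exp\bigl\{-(\Theta-\delta)I-\delta B-\sqrt{2e^H\Theta I}\bigr\}.
\]
If $\delta=0$ and the activation functions, the source rates and $u$ are fixed, then the supremum over all Model~II networks with these data satisfies
\[
\ln\sup\tmix=\Theta I+O(\sqrt\Theta),\qquad\Theta\to\infty.
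\]
\end{thm}

\begin{rema}{\em
Consider Model~I with $\delta=0$. The silent window argument gives the exponent $\Theta(B+\sum\rho_j)$ for $\tmix$. Driving two copies by the same noise, which is the analogue of the step-by-step coupling, gives $\Theta\sum(b_i-a_i)$. A block coupling with the usual Hellinger bound gives $\Theta\sum(\sqrt{b_i}-\sqrt{a_i})^2$. For $a_i=10$~Hz, $b_i=40$~Hz, $\Theta=0.1$~s and no sources, these exponents are $4N$, $3N$ and $N$, while the optimal one is $\Theta I\approx0.51N$. We make no claim of optimality for a prescribed refractory factor $r\not\equiv1$, nor for the term $O(\sqrt\Theta)$ in Theorem~\ref{Thm2}.
}\end{rema}

We begin with some preparations. If $x_i,y_i\in[a_i,b_i]$ and $s\in[0,1]$, then
\begin{equation}\label{kI}
k_s(x_i,y_i)\ge0,\qquad\sum_{i\le N}k_s(x_i,y_i)\le I .
\end{equation}
The first relation is the inequality of the means. For the second, note that $k_s$ is convex in $(x,y)$ and vanishes on the diagonal. Its maximum on $[a_i,b_i]^2$ is therefore either $k_s(a_i,b_i)$ or $k_s(b_i,a_i)=k_{1-s}(a_i,b_i)$. For $s\ge1/2$,
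\[
k_s(a_i,b_i)-k_{1-s}(a_i,b_i)=2\sqrt{a_ib_i}\Bigl[(2s-1)\sinh\frac{h_i}2-\sinh\frac{(2s-1)h_i}2\Bigr]\ge0 .
\]
Hence $k_s(x_i,y_i)\le k_{\max\{s,1-s\}}(a_i,b_i)$ for all $i$, and \eqref{kI} follows.

Now let $D\ge0$. For each $i$, let $(\alpha_i(t),\alpha_i'(t))$, $0<t\le D$, be a \emph{non-random} measurable function with values in $\{(a_i,b_i),(b_i,a_i)\}$. Denote by $P$ and $P'$ the laws of a family $\xi=(\xi_1,\ldots,\xi_N)$ of independent Poisson processes with intensities $\alpha_i$ and $\alpha_i'$, respectively. By the likelihood ratio formula for point processes~\cite[Chapter~VI]{Bre}, the logarithm of $dP'/dP$ on $(0,t]$ is
\[
X_t:=\sum_i\int_{(0,t]}\ln\frac{\alpha_i'}{\alpha_i}\,d\xi_i-\sum_i\int_0^t(\alpha_i'-\alpha_i)\,dx .
\]
Suppose that $DI>0$, and put
\[
\phi_t(s):=\int_0^t\sum_ik_s(\alpha_i,\alpha_i')\,dx,\qquad\kappa:=\sum_ia_ih_i^2 .
\]
Since $-\partial_s^2k_s(x,y)=x^{1-s}y^s\ln^2(y/x)$, we have $D\kappa\le-\phi_D''\le e^HD\kappa$. As $\phi_D(0)=\phi_D(1)=0$, it follows that
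\[
\tfrac12s(1-s)D\kappa\le\phi_D(s)\le\tfrac12s(1-s)e^HD\kappa .
\]
From now on, let $s$ be the maximiser of $\phi_D$. Applying the last display to the case $(\alpha_i,\alpha_i')\equiv(a_i,b_i)$, and comparing $\phi_D(s)$ with $\phi_D(1/2)$ in the general case, we get
\begin{equation}\label{sI}
\kappa/8\le I\le e^H\kappa/8,\qquad s(1-s)\ge e^{-H}/4 .
\end{equation}
Let $Q$ be the Poisson law with intensities $\alpha_i^{1-s}(\alpha_i')^s$. On $(0,t]$,
\begin{equation}\label{tilt}
L_t:=\ln\frac{dP}{dQ}=-sX_t-\phi_t(s),\qquad L_t':=\ln\frac{dP'}{dQ}=(1-s)X_t-\phi_t(s).
\end{equation}
Moreover, $\exn_QX_D=-\phi_D'(s)=0$, and $\phi_D(s)\le DI$ by~\eqref{kI}.

Under $Q$, the increment of $X$ over an interval of length $t$ is a shifted compound Poisson variable. Its jumps are bounded by $H$, and by~\eqref{sI} its variance $V$ lies between $ctI$ and $CtI$. Recall the Berry--Esseen inequality with constant~1 (see~\cite{Bee}): for a sum of i.i.d.\ terms with total variance $V$, the distribution function differs from the matching normal one by at most $V^{-3/2}$ times the sum of the third absolute central moments. Writing our increment as a sum of $m$ i.i.d.\ terms and letting $m\to\infty$, we see that
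\begin{equation}\label{BE}
\text{the two distribution functions differ by at most }H/\sqrt V .
\end{equation}
In particular,
\begin{equation}\label{loc}
Q(X_{x+t}-X_x\in[y,y+1])\le C(tI)^{-1/2},\qquad y\in\R .
\end{equation}

The first lemma says that a substantial part of the common mass $P\wedge P'$ is carried by paths passing two tests, each of which is quick on average under its own law.

\begin{lem}\label{Lem1}
There are stopping times $\sigma,\sigma'\le D$ of $\xi$ such that
\[
\exn_P\sigma+\exn_{P'}\sigma'\le C\min\{D,1/I\},\qquad
(P\wedge P')(\sigma=\sigma'=D)\ge\frac{c\,e^{-DI}}{\sqrt{1+DI}} .
\]
\end{lem}

\begin{proof}
If $DI=0$, then $P=P'$ and we take $\sigma=\sigma'=D$. Let $DI>0$, and let $V$ be the $Q$-variance of $X_D$. By~\eqref{tilt},
\begin{equation}\label{over}
\frac{d(P\wedge P')}{dQ}\ge e^{-DI-|X_D|}.
\end{equation}
If $V\le(8H)^2$, then $DI\le C$, and $Q(|X_D|\le16H)\ge3/4$ by Chebyshev's inequality. So $\sigma=\sigma'=D$ will do again.

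Suppose that $V>(8H)^2$. The standard normal density exceeds $0.24$ on $[-1,1]$, so \eqref{BE} gives
\[
Q(|X_D|\le8H)\ge(0.24\cdot16H-2H)V^{-1/2}\ge V^{-1/2}.
\]
By~\eqref{loc}, there is a $C_1\ge1$ depending on $H$ only such that
\[
\sup_yQ(|X_D-X_{D/2}-y|\le8H)\le C_1V^{-1/2}.
\]
Put $\ell:=\ln(4C_1)$ and $\chi:=\inf\{t:L_t\ge\ell\}$. Let $\sigma:=\chi$ if $\chi\le D/2$, and $\sigma:=D$ otherwise. Define $\sigma'$ in the same way from $L'$.

Since $e^{L_t}$ is a $Q$-martingale with mean one, $Q(\sigma<D)\le e^{-\ell}$, and likewise for $\sigma'$. The events $\{\sigma<D\}$ and $\{\sigma'<D\}$ are determined by time $D/2$. By independence of the increments,
\[
Q(\sigma=\sigma'=D,\ |X_D|\le8H)\ge(1-2e^{-\ell}C_1)V^{-1/2}=\tfrac12V^{-1/2}.
\]
Together with~\eqref{over}, this proves the second assertion.

Under $P$, the process $L$ is a martingale plus a drift with rate
\[
\sum_i\alpha_i(e^{y_i}-1-y_i),\qquad y_i:=s\ln(\alpha_i'/\alpha_i).
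\]
As $\alpha_ie^{\theta y_i}\ge a_i$ for $\theta\in[0,1]$, Taylor's formula and~\eqref{sI} show that this rate is at least $s^2\kappa/2\ge cI$. The jumps of $L$ do not exceed $H$, so optional stopping gives $cI\,\exn_P\min\{\chi,D/2\}\le\ell+H$. It remains to note that $\sigma\le2\min\{\chi,D/2\}$. The argument for $\sigma'$ is the same, with $1-s$ in place of $s$.
\end{proof}

The second lemma will be used for the lower bound. For a family $\xi$ of $N$ point configurations on $\R$, put
\[
X^\xi(x,y]:=\sum_ih_i\,\xi_i(x,y]-(y-x)\sum_i(b_i-a_i).
\]

\begin{lem}\label{Lem2}
Let $K:=\Theta I\ge2$. If the $\xi_i$ are independent Poisson processes with rates $a_i$, then
\[
\pr\Bigl(\max_{0\le t\le\Theta}X^\xi(t-\Theta,t]\ge-1\Bigr)\le CK^{1/2}e^{-K}.
\]
If their rates are $b_i$, the same bound holds for $\pr\bigl(\min_{0\le t\le\Theta}X^\xi(t-\Theta,t]\le1\bigr)$.
\end{lem}

\begin{proof}
We use the above notation with $(\alpha_i,\alpha_i')\equiv(a_i,b_i)$, so that $X^\xi(0,t]=X_t$ and $\phi_t(s)=tI$. Put $\Delta:=\Theta/\lceil K\rceil\le\min\{1/I,\Theta/2\}$. For $t\in[0,\Delta]$ we have $X^\xi(t-\Theta,t]\le G_0+G_1+G_2$, where
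\[
G_0:=X^\xi(\Delta-\Theta,0],\quad G_1:=\sup_{0\le x\le\Delta}X^\xi(0,x],\quad
G_2:=\sup_{0\le x\le\Delta}X^\xi(x-\Theta,\Delta-\Theta]
\]
are independent. Since $e^{X_t}$ is a $P$-martingale with mean one, $\pr(G_1>y)\le e^{-y}$. Hence $\exn e^{sG_1}\le1/(1-s)\le C$. By time reversal, the same is true of $G_2$. Further, \eqref{sI}, \eqref{tilt} and~\eqref{loc} show that, for every real $y$,
\[
\pr(G_0\ge y)\le e^{-(\Theta-\Delta)I}\sum_{m\ge0}e^{-s(y+m)}\,CK^{-1/2}\le CK^{-1/2}e^{-K}e^{-sy}.
\]
Taking $y=-1-G_1-G_2$ and integrating, we obtain the bound $CK^{-1/2}e^{-K}$ for the maximum over $[0,\Delta]$. Summing over $\lceil K\rceil$ such intervals proves the first claim. For the second, replace $X$, $P$ and $s$ with $-X$, $P'$ and $1-s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm1}]
(i) Fix initial states $z,z'$ and put $D:=\Theta-\delta$.

\emph{Step 1. Reduction to Poisson inputs.} Let $g_i(t)$ and $g_i'(t)$ be the contributions to $J_i(t)$ from the spikes recorded in $z$ and in $z'$. These functions are non-random. For $t\in(\delta,\Theta]$, set
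\[
(\alpha_i(t),\alpha_i'(t)):=\begin{cases}(a_i,b_i)&\text{if }g_i(t)\le g_i'(t),\\(b_i,a_i)&\text{otherwise.}\end{cases}
\]
We identify $(\delta,\Theta]$ with $(0,D]$ and let $P,P'$ be the corresponding Poisson laws.

Take any record of spikes of all the units on $(0,t)$ in which no neuron fires during $(0,\delta]$. Appending it to $z$ and to $z'$ gives neuron $i$ the rates
\[
\lambda_i=r_i\,\varsigma_i(y_i+g_i(t)),\qquad\lambda_i'=r_i\,\varsigma_i(y_i+g_i'(t)),
\]
where $y_i$ and $r_i\in[0,1]$ depend on the record only. Indeed, either the last spike of $i$ belongs to the record, or its age exceeds $\delta$ in both cases and $r_i=1$. Put
\[
\gamma_i:=\frac{|\lambda_i-\lambda_i'|}{b_i-a_i},\qquad\mu_i:=\min\{\lambda_i,\lambda_i'\}-\gamma_ia_i,
\]
with $\gamma_i:=0$ if $a_i=b_i$. Then $0\le\gamma_i\le r_i\le1$, and hence $0\le\mu_i\le b_i$. Since $\varsigma_i$ is non-decreasing, $\lambda_i$ and $\lambda_i'$ are ordered in the same way as $\alpha_i(t)$ and $\alpha_i'(t)$, whatever the record. Therefore
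\begin{equation}\label{aff}
\lambda_i=\mu_i+\gamma_i\alpha_i(t),\qquad\lambda_i'=\mu_i+\gamma_i\alpha_i'(t).
\end{equation}

Consider the following mechanism for turning an input $\xi$ into neuron spikes on $(\delta,\Theta]$. Each point of $\xi_i$ becomes a spike of neuron $i$ with probability $\gamma_i$, and additional spikes of $i$ are generated at rate $\mu_i$. Both $\gamma_i$ and $\mu_i$ are computed from the record produced so far. The mechanism uses the spikes of the sources and some auxiliary uniform variables and Poisson fields, all independent of $\xi$. By~\eqref{aff}, the \emph{same} mechanism produces the network started at $z$ if $\xi$ has law $P$, and the network started at $z'$ if $\xi$ has law $P'$.

\emph{Step 2. One coupling attempt.} Start copies $Z,Z'$ at $z,z'$, with the same sources and the same fields $\Pi_i$. If there is a proposal in $(0,\delta]$, let $\zeta=\zeta'$ be the time of the first one.

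Otherwise, which has probability $e^{-\delta B}$, continue on $(\delta,\Theta]$ by the mechanism of Step~1. Use the same auxiliary variables for both copies. As inputs use a maximal coupling $(\xi,\xi')$ of $P$ and $P'$, independent of everything else, so that $\pr(\xi=\xi'\in\cdot)=P\wedge P'$. In this case put $\zeta:=\delta+\sigma(\xi)$ and $\zeta':=\delta+\sigma'(\xi')$, with $\sigma,\sigma'$ from Lemma~\ref{Lem1}.

The copy $Z$ has the required firing rates with respect to the filtration generated by its own driving noise (which does not include $\xi'$), and $\zeta$ is a stopping time of that filtration. By the strong Markov property, $\cP_t(z,\cdot)=\exn\cP_{t-\zeta}(Z(\zeta),\cdot)$ for $t\ge\Theta$. The same holds for $Z'$ and $\zeta'$.

Put $\tau:=\max\{\zeta,\zeta'\}\le\Theta$. Given everything constructed so far, draw $Y$ from $\cP_{\tau-\zeta}(Z(\zeta),\cdot)$ and $Y'$ from $\cP_{\tau-\zeta'}(Z'(\zeta'),\cdot)$, using fresh randomness. By the Chapman--Kolmogorov equation,
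\begin{equation}\label{rep}
\cP_t(z,\cdot)=\exn\cP_{t-\tau}(Y,\cdot),\qquad\cP_t(z',\cdot)=\exn\cP_{t-\tau}(Y',\cdot),\qquad t\ge\Theta .
\end{equation}
Suppose there is no proposal in $(0,\delta]$, that $\xi=\xi'$, and that $\sigma=\sigma'=D$. Then $\zeta=\zeta'=\Theta$ and the copies have the same spikes on $(0,\Theta]$, so $Y=Y'$. Thus Lemma~\ref{Lem1} and the inequality $I\le B$ give
\[
\pr(Y=Y')\ge p_0:=\frac{c\,e^{-\delta B-DI}}{\sqrt{1+\Theta I}},
\]
\[
\exn\tau\le\min\{\delta,1/B\}+C\min\{D,1/I\}\le m_0:=\frac{C\Theta}{1+\Theta I}.
\]
Neither $p_0$ nor $m_0$ depends on $z,z'$.

\emph{Step 3. Iteration.} Put $\beta:=\min\{p_0/(4m_0),1/\Theta\}\ge c/T_\delta$. Since $e^x\le1+2x$ on $[0,1]$,
\[
\exn[e^{\beta\tau};\,Y\ne Y']\le1-p_0+2\beta m_0\le1-p_0/2 .
\]
Fix $t_1>\Theta$ and let $\Gamma:=\sup_{t\le t_1}e^{\beta t}d(t)<\infty$. By~\eqref{rep}, for $\Theta\le t\le t_1$,
\[
e^{\beta t}\|\cP_t(z,\cdot)-\cP_t(z',\cdot)\|\le e^{\beta t}\exn[d(t-\tau);\,Y\ne Y']\le(1-p_0/2)\Gamma .
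\]
Hence $\Gamma\le\max\{e^{\beta\Theta},(1-p_0/2)\Gamma\}$, and so $\Gamma\le e^{\beta\Theta}$. As $t_1$ is arbitrary, (i) follows.

\smallskip
(ii) For $w>0$, consider the monotone network with
\[
\epsilon_{ij}:=\ind_{[0,\Theta)},\qquad W_{ij}:=wh_j,\qquad v_i:=-w\Theta\sum_j(b_j-a_j).
\]
If $\xi$ is its family of spike trains, all the neurons have the same influx $J(t)=wX^\xi(t-\Theta,t]$.

Let $\xi_i^\pm$ consist of the times of the points of $\Pi_i$ of height at most $\varsigma_i(\pm w)$. Denote by $F_j$ the event that, for some $t\in[(j-1)\Theta,j\Theta]$,
\[
X^{\xi^-}(t-\Theta,t]\ge-1\quad\text{or}\quad X^{\xi^+}(t-\Theta,t]\le1 .
\]
This event depends on the fields over $((j-2)\Theta,j\Theta]$ only. As $w\to\infty$, we have $\varsigma_i(-w)\to a_i$ and $\varsigma_i(w)\to b_i$. So, on that interval, $\xi^-$ and $\xi^+$ coincide with the processes of Lemma~\ref{Lem2} with probability tending to one. We can therefore fix $w$ so that
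\[
\pr(F_j)\le p_1:=C(\Theta I)^{1/2}e^{-\Theta I}\le C\Theta/T_0 .
\]
Choose $K_0\ge2$ so that $p_1\le1/8$ whenever $\Theta I\ge K_0$.

Let $q_j$ be the probability that none of $F_1,\ldots,F_j$ occurs, with $q_0=q_{-1}=1$. Since $F_j$ is independent of $(F_1,\ldots,F_{j-2})$, we have $q_j\ge q_{j-1}-p_1q_{j-2}$. By induction, $q_j\ge(1-2p_1)q_{j-1}\ge q_{j-1}/2$, and so $q_j\ge(1-2p_1)^j$.

Start two copies $Z^\pm$ of the network from the restrictions of $\xi^\pm$ to $(-\Theta,0]$, and drive both by the fields $\Pi_i$. By monotonicity, their influxes satisfy $J^-(t)\le J^+(t)$ for all $t$. Suppose that none of $F_1,\ldots,F_j$ occurs. Almost surely no two proposals are exactly $\Theta$ apart, and induction over the proposals then shows that, up to time $j\Theta$,
\begin{itemize}
\item all the spikes of $Z^-$ belong to $\xi^-$, and $J^-\le-w$;
\item all the points of $\xi^+$ are spikes of $Z^+$, and $J^+\ge w$.
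\end{itemize}
Taking $j=\lfloor t/\Theta\rfloor+1$, we obtain
\[
d(t)\ge\pr(J^+(t)>0)-\pr(J^-(t)>0)=\pr(J^-(t)\le0<J^+(t))\ge q_j\ge\tfrac34e^{-4p_1t/\Theta}.
\]

(iii) The upper bound follows from (i) and $T_0\ge\Theta$. The lower bound follows from (ii) if $\Theta I\ge K_0$, and from $\tmix\ge\Theta$ otherwise.
\end{proof}

In Model~II the order of $\lambda_i$ and $\lambda_i'$ depends on the current weights, so Step~1 above is not available. Instead, we let the tilting parameter depend on the past. The principle behind this, that adaptive choice of inputs does not improve the Chernoff exponent, is known in information theory (see~\cite{Hay}).

\begin{proof}[Proof of Theorem~\ref{Thm2}]
For the first claim it suffices to show that $d(\Theta+u)\le1-p$. Fix two initial states, give both copies the same source spikes, and condition on these spikes. Suppose that each source fires in $(\delta,\delta+u)$, which has probability $\prod_{j>N}(1-e^{-\rho_ju})$.

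Call a record of neuron spikes on $(0,\delta+u]$ good if each neuron fires exactly once, and does so in $(\delta,\delta+u)$. For either initial state, the density of the firing times on the set of good records is at least $e^{-(\delta+u)B}\prod_ia_i$. Hence the two laws have common mass at least
\begin{equation}\label{good}
e^{-\delta B}\prod_{i\le N}a_iue^{-b_iu}
\end{equation}
on that set. By (R), if the copies share a good record, each level takes the same value in both as soon as the two units concerned have fired in $(\delta,\delta+u)$. The levels then remain equal for as long as the spikes agree. So, if the copies also share their spikes during the next $D:=\Theta-\delta$ time units, their states at time $\Theta+u$ coincide.

Fix a common good record, and let $P,P'$ now denote the two conditional laws of the neuron spikes over those $D$ time units. Their predictable intensities have the form $r_ix_i$ and $r_iy_i$, with $x_i,y_i\in[a_i,b_i]$ and a common $r_i\in[0,1]$. The function $s\mapsto\sum_ir_ik_s(x_i,y_i)$ vanishes at $0$ and $1$, and it is either identically zero or strictly concave. Let $s(t)$ be its smallest maximiser in $[0,1]$ at time $t$. This process is predictable, and the derivative of the function at $s(t)$ is zero.

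Let $Q$ be the law with intensities $r_ix_i^{1-s(t)}y_i^{s(t)}$, and let $X_t$ be the logarithm of $dP'/dP$ up to time $t$. The three laws are equivalent. The $Q$-drift of $X$ equals minus the derivative just mentioned, so $X$ is a $Q$-martingale. By~\eqref{sI}, whose first part is trivial when $I=0$,
\[
\exn_QX_D^2\le D\sum_ib_ih_i^2\le8e^HDI .
\]
The likelihood ratio formula gives
\[
\ln\frac{dQ}{dP}=\Phi+\int_0^Ds(t)\,dX_t,\qquad\ln\frac{dQ}{dP'}=\Phi-\int_0^D(1-s(t))\,dX_t,
\]
where $\Phi:=\int_0^D\sum_ir_ik_{s(t)}(x_i,y_i)\,dt\le DI$ by~\eqref{kI}. The larger of these two logarithms is
\[
\Lambda:=\Phi+\int_0^D\bigl(s(t)-\tfrac12\bigr)\,dX_t+\tfrac12|X_D| .
\]
By Jensen's inequality, the total mass of $P\wedge P'$ is
\[
\exn_Qe^{-\Lambda}\ge e^{-\exn_Q\Lambda}\ge\exp\bigl\{-DI-\sqrt{2e^HDI}\bigr\}.
\]
Multiplying this by~\eqref{good} and by the probability of the condition on the sources, we get $d(\Theta+u)\le1-p$.

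In particular, $\tmix\le2(\Theta+u)/p$, which gives the upper bound in the second claim. For the lower bound, any Model~I network can be made into a Model~II network by assigning the same weight to all the levels of a connection. Sources can be added with zero weights. Neither operation decreases $d(t)$, so we can use Theorem~\ref{Thm1}(ii) if $I>0$, and $\tmix\ge\Theta$ if $I=0$.
\end{proof}

\section{Approximation of $\pi$ by truncated networks}
\label{secTr}

For $n\ge1$, the truncated network of~\cite{BDG} has the firing rates $R_i\ind(\nu_i<n)$. It has a unique stationary distribution $\pin$. Indeed, two copies driven by the same noise merge after an interval of length $\Theta$ without proposals. In Model~II we require in addition that, during the next $u$ time units, each source fires and each $\Pi_i$ has a single proposal, of height at most $a_i$. Put
\[
\err_n:=\|\pi-\pin\| .
\]
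Denote by $\err_n^*$ the supremum of $\err_n$ over all Model~I networks with $\delta=0$ and given $N$, $\Theta$ and activation functions.

\begin{thm}\label{Thm3}
{\rm(i)} For every network of either model and all $n\ge1$,
\[
\err_n\le2\tmix\sum_{i\le N}b_i\,\frac{(\Theta b_i)^n}{n!}.
\]
If $\delta=0$, then $\ln\err_n=-n\ln n+O(n)$ as $n\to\infty$.

{\rm(ii)} For all $i\le N$ and $n\ge1$,
\[
\err_n^*\ge\tfrac19\,\Theta(b_i-a_i)e^{-5\Theta b_i/2}\,\frac{(\Theta b_i)^n}{n!}.
\]
Hence, if no activation function is constant, the ratio of $\err_n^*$ to $(\Theta\max_ib_i)^n/n!$ lies between two positive constants that do not depend on $n$.

{\rm(iii)} Fix $\Theta$, and let all the neurons have the same fixed non-constant activation function. There are constants $0<c_0<C_0$ such that, as $N\to\infty$,
\[
\inf_{n\le c_0N/\ln N}\err_n^*\to1,\qquad\sup_{n\ge C_0N/\ln N}\err_n^*\to0 .
\]
\end{thm}

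\begin{rema}{\em
In the setting of (iii), $\pi(\max_i\nu_i>n)\le N(\Theta b_1)^{n+1}/(n+1)!$, which is small already for $n$ of order $\ln N/\ln\ln N$. Part~(iii) shows that truncation at a much higher level can still change $\pi$ completely. In particular, the factor $\tmix$ in (i) cannot be replaced by one that grows subexponentially in $N$.
}\end{rema}

\begin{proof}[Proof of Theorem~\ref{Thm3}]
We first derive a perturbation bound of a standard type (cf.~\cite{Mit}). Let $Z$ and $\widetilde Z$ differ only in their firing rates $R_i$ and $\widetilde R_i$, which may be any bounded measurable functions of the state. Suppose that $Z$ has a finite mixing time $\tmix$, and let $\widetilde\pi$ be stationary for $\widetilde Z$. Then
\begin{equation}\label{pert}
\|\pi-\widetilde\pi\|\le2\tmix\,\omega,\qquad\omega:=\sum_i\int|R_i-\widetilde R_i|\,d\widetilde\pi .
\end{equation}
To see this, start both processes at the same point with law $\widetilde\pi$ and use the same noise. They can separate only when some $\Pi_i$ has a point with height between $R_i(\widetilde Z(t-))$ and $\widetilde R_i(\widetilde Z(t-))$. The mean number of such points up to time $t$ is $t\omega$. So, for $t>\tmix$,
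\[
\|\widetilde\pi-\pi\|\le\|\widetilde\pi-\widetilde\pi\cP_t\|+\|\widetilde\pi\cP_t-\pi\cP_t\|\le t\omega+\tfrac12\|\widetilde\pi-\pi\|,
\]
and \eqref{pert} follows.

\smallskip
(i) For the truncated network, $\omega\le\sum_ib_i\pin(\nu_i\ge n)$. The count $\nu_i$ does not exceed the number of proposals of $\Pi_i$ in the window, which is Poisson with mean $\Theta b_i$. Hence $\pin(\nu_i\ge n)\le(\Theta b_i)^n/n!$, and the upper bound follows from~\eqref{pert}. If $\delta=0$, every point of $\Pi_1$ of height at most $a_1$ is a spike of the untruncated network. Therefore
\[
\err_n\ge\pi(\nu_1>n)\ge e^{-\Theta a_1}(\Theta a_1)^{n+1}/(n+1)!\,,
\]
and Stirling's formula completes the proof of (i).

\smallskip
(ii) Disconnect all the other neurons from neuron $i$. Passing to marginals cannot increase the distance, so we may assume that $N=1$ and drop the index $i$. For $\eta\in(0,\Theta/2)$, introduce one source of rate $1/\eta$. Let $U(t)$ be the number of its spikes in $(t-\eta,t]$, a Poisson variable with mean one. Indicator kernels allow us to take the influx
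\[
J(t)=w\bigl(n-\tfrac12+U(t)-\nu(t)\bigr).
\]
As $w\to\infty$, the firing rate converges uniformly to
\[
R(\nu,U):=a+(b-a)\ind(\nu<n+U).
\]
The process with this rate and its truncation both have finite mixing times, by the argument at the beginning of this section. In view of~\eqref{pert}, it suffices to bound $\err_n$ from below for the limiting process.

Put $\theta:=1-e^{-1}$ and $f(U):=\ind(U\ge1)-\theta$, so that $\exn f(U(t))=0$. Let $T$ be the time of the neuron's last spike up to time $0$, and let
\[
F:=f(U(T))\,\ind(T>-\Theta/2).
\]
This is a function of $Z(0)$ with values in an interval of length one. The truncated neuron has rate $b\,\ind(\nu<n)$, so in the stationary regime it is independent of the source. Thus $F$ has zero mean under $\pin$, and $\err_n\ge\exn F$, the expectation being taken for the stationary untruncated process. Conditioning on the whole source train and summing over the possible last spikes, we get
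\[
\exn F=\int_{-\Theta/2}^0\exn\bigl[f(U(t))\,R(\nu(t),U(t))\,G(t)\bigr]\,dt,
\]
\[
G(t):=\exp\Bigl\{-\int_t^0R\bigl(1+\nu(x-\Theta,t),U(x)\bigr)\,dx\Bigr\},
\]
where $\nu(x-\Theta,t)$ is the number of the neuron's spikes in $(x-\Theta,t)$.

Define $\tilde\nu$ and $\widetilde G$ in the same way as $\nu(t)$ and $G(t)$, but ignoring the neuron's spikes in $(t-\eta,t]$ and omitting $x<t+\eta$ from the integral. This replacement changes the last expectation by at most $2b^2\eta$. The pair $(\tilde\nu,\widetilde G)$ depends only on the history up to time $t-\eta$ and on the source spikes after time $t$. It is therefore independent of $U(t)$. Also, $\widetilde G\ge e^{-\Theta b/2}$. The quantity
\[
\exn\bigl[f(U(t))R(m,U(t))\bigr]=(b-a)\exn\bigl[f(U(t));\,U(t)>m-n\bigr]
\]
is non-negative for every integer $m\ge0$, and it equals $(b-a)\theta(1-\theta)$ for $m=n$.

Finally, $\nu(t)=n$ if there are no proposals in $(t-2\Theta,t-\Theta]$ and exactly $n$ in $(t-\Theta,t]$, because all of the latter are then accepted. Hence
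\[
\pr(\tilde\nu=n)\ge e^{-2\Theta b}(\Theta b)^n/n!-b\eta .
\]
Combining these estimates gives
\[
\exn F\ge\tfrac12\theta(1-\theta)\,\Theta(b-a)e^{-5\Theta b/2}\,\frac{(\Theta b)^n}{n!}-O(\eta).
\]
Now let $\eta\to0$ and note that $\theta(1-\theta)/2>1/9$. The matching upper bound follows from (i) and Theorem~\ref{Thm1}(iii).

\smallskip
(iii) Rescale time so that $\Theta=1$, and write $\varsigma,a,b$ for $\varsigma_i,a_i,b_i$. Put
\[
\psi_x(y):=y\ln(y/x)-y+x,\qquad\theta_0:=\frac{b-a}{\ln(b/a)}\in(a,b).
\]
The maximum of $k_s(a,b)$ is attained when $a^{1-s}b^s=\theta_0$, which gives $I=N\psi_a(\theta_0)$. By (i) and Theorem~\ref{Thm1},
\[
\ln\err_n^*\le I+O(\ln N)-n\ln n+O(n).
\]
So the second limit holds for any $C_0>\psi_a(\theta_0)$.

For the first limit, we construct a network in which a rare burst of one neuron switches the whole population to a long-lived active regime. Fix $\theta_1,\theta_2$ with $\theta_0<\theta_1<\theta_2<b$. Then fix $w>0$ and $\varepsilon>0$ so that $a':=\varsigma(-w)$ and $b':=\varsigma(w)$ satisfy
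\[
a'<\theta_1,\quad b'>\theta_2,\quad\psi_{a'}(\theta_1)>\psi_a(\theta_0)+2\varepsilon,\quad\psi_{b'}(\theta_2)>2\varepsilon .
\]
Define $\xi^\pm$ as in the proof of Theorem~\ref{Thm1}(ii), and let $S^\pm(t)$ be the total number of their points in $(t-1,t]$. While $t$ ranges over an interval of length $1/N$, the count $S^-(t)$ is bounded above by a Poisson variable with mean $(N+1)a'$. Similarly, $S^+(t)$ is bounded below by one with mean $(N-1)b'$. The exponential Chebyshev inequality now shows that, for large $N$,
\begin{equation}\label{scan}
\pr\Bigl(\max_{0\le t\le1}S^-(t)\ge\theta_1N-1\Bigr)\le e^{-I-2\varepsilon N},\quad
\pr\Bigl(\min_{0\le t\le1}S^+(t)\le\theta_2N+1\Bigr)\le e^{-2\varepsilon N}.
\end{equation}

Let $S:=\sum_{j\le N}\nu_j$. Consider the monotone network in which all the neurons have the influx
\[
w(S+\beta\nu_1-\theta_2N),\qquad\beta:=(\theta_2-\theta_1)N/n .
\]
In its truncated version started from the empty state, the influx is at most $w(S-\theta_1N)$. So the spikes of that version are contained in those of the untruncated monotone network $Z^\circ$ with influx $w(S-\theta_1N)$, also started empty. In turn, the spikes of $Z^\circ$ belong to $\xi^-$ for as long as $S^-<\theta_1N-1$. By~\eqref{scan}, with probability tending to one this lasts until time $e^{I+\varepsilon N}$. By Theorem~\ref{Thm1}(i), at that time the law of $Z^\circ$ is within $o(1)$ of its stationary law $\pi^\circ$. Consequently,
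\begin{equation}\label{low}
\pin(S>\theta_1N)\le\pi^\circ(S>\theta_1N)\to0,
\end{equation}
uniformly in $n$.

We turn to the untruncated network. Put $m:=\lceil(\theta_2N+1)/\beta\rceil$, so that $m\le C_2n$ with $C_2:=1+(\theta_2+1)/(\theta_2-\theta_1)$. Say that a burst occurs in $(2j,2j+2]$ if $\Pi_1$ has at least $m$ points of height at most $a$ in each quarter of that interval. These events are independent for different $j$. If $n\le c_0N/\ln N$ with $c_0:=\varepsilon/(10C_2)$ and $N$ is large, each of them has probability at least
\[
\bigl(e^{-a/2}(a/2)^m/m!\bigr)^4\ge e^{-\varepsilon N/2}.
\]
Given a burst in $(2j,2j+2]$, we have $\nu_1\ge m$ throughout $(2j+1,2j+2]$. The influx is then at least $w$, so all the points of $\xi^+$ in that interval are spikes. All later points of $\xi^+$ are spikes as well, for as long as $S^+>\theta_2N+1$.

With probability tending to one, there is a burst before time $t:=e^{\varepsilon N}$ and, by~\eqref{scan}, $S^+>\theta_2N+1$ on the whole of $[0,t]$. On that event $S(t)>\theta_2N$, whatever the initial state. Starting from $\pi$, we conclude that $\pi(S>\theta_2N)\to1$, uniformly in $n\le c_0N/\ln N$. Together with~\eqref{low}, this proves the first limit in (iii).
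\end{proof}

\end{document}
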